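\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Gopt}{G_{\mathrm{opt}}}
\newcommand{\Gsym}{G_{\mathrm{sym}}}
\newcommand{\Gteam}{G_{\mathrm{team}}}

\title{\textbf{The Worst Market for Shared Discovery}\\[0.35em]
\large Exact Equal-Split Guarantees and an Optimal Anonymous Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
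A group of $N\ge2$ identical searchers shares a posterior over the location of one target. They simultaneously open one box each, and the finders split a prize equally. \citet{Nakajima}, following \citet{Gairing}, bounds the price of anarchy of this game by $2-1/N$. We replace the bound with exact values at every posterior. The symmetric water-filling equilibrium is always the unique worst mixed Nash equilibrium. If searchers may also receive arbitrary further signals and correlate their play, the lowest equilibrium discovery probability is $\max_T N\Pi_T/(N-1+T)$, where $\Pi_T$ is the mass of the $T$ likeliest boxes. The largest ratio between the two values is an explicit constant that is below $1.3$ and tends to approximately $1.2984$. In particular, a public clue can lower discovery in every equilibrium, which answers a question of Nakajima with a sharp bound on the loss.

We then change the reward. An explicit rule that depends only on $N$ and the number of finders, and never pays out more than the prize, lowers $2-1/N$ to $1/[1-(1-1/N)^N]$ for all coarse correlated equilibria. The same ratio holds against the best decentralized team when private clues are conditionally independent and identically distributed. \citet{KormanRodeh} obtained this constant for Nash equilibria with a common posterior and showed that no anonymous mechanism improves on it, but their rule loses a factor of at least $2-1/N$ under coarse correlation. Up to scale, ours is the only nonnegative rule based on the number of finders that retains the optimal constant.
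\end{abstract}

\section{Introduction}

A price-of-anarchy bound says how badly selfish agents can search on some problem. An organization usually wants to know how badly they can search on the problem it has. The two answers can be far apart.

The sixteen-box benchmark of \citet{Nakajima} shows the distance. Eight searchers pool noisy clues and compete for an equally split prize. A planner would find the target with probability $0.8594$, and the symmetric equilibrium finds it with probability $0.5991$. The game has many other equilibria. For those, Theorem~1 of that paper gives the ratio $2-1/N$, which guarantees $0.4584$. We show that the exact guarantee is $0.5991$. Our results come in three layers.

First, we identify the worst Nash equilibrium of the equal-split game at every posterior. It is the symmetric one, and every other pure or mixed equilibrium is strictly better (Theorem~\ref{thm:worst}). The price of anarchy of an instance can therefore be read from a one-dimensional water-filling equation. The result has a version for approximate equilibria, and it yields sharp bounds below $2-1/N$ when several boxes tie for the lead.

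Second, we let searchers observe arbitrary additional signals and correlate their actions. The lowest equilibrium discovery probability then has a closed form at every posterior, and it is reached by a public recommendation that everyone follows (Theorem~\ref{thm:info}). Comparing the two values settles the informational Braess question raised in \citet{Nakajima}. More information can make every equilibrium worse, but it can push discovery below the symmetric value by a factor of at most $B_N<1.3$. We determine $B_N$ for every $N$ (Theorem~\ref{thm:braess}).

Third, we lower the worst-case constant by redesigning the prize. Write
\[
\rho_N=1-(1-1/N)^N.
\]
The bound $2-1/N$ covers coarse correlated equilibria, and hence no-regret learning. We give a rule with the same scope whose ratio is $1/\rho_N$. It is optimal among anonymous schemes and is the unique optimum among normalized nonnegative rules based on the number of finders. It also works with conditionally i.i.d.\ private clues (Theorem~\ref{thm:rule}).

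The closest precedent is \citet{KormanRodeh}. For the \emph{sole-rescue} rule, which pays only a lone finder, they prove that every Nash equilibrium is at least as good as every symmetric profile, that the Nash price of anarchy is $1/\rho_N$, and that no symmetric mechanism does better. Those results are theirs. Theorem~\ref{thm:worst} concerns equal splitting, where payoffs are not marginal contributions and the symmetric equilibrium need not be the best symmetric profile. Theorem~\ref{thm:rule} reaches their constant for a class of equilibria on which sole rescue fails. In this model it also improves, for every finite $N\ge2$, on the rule of \citet{Gairing} for general covering games, although both ratios tend to $e/(e-1)$.

\section{The search game}
\label{sec:model}

There are $M$ boxes and $N\ge2$ risk-neutral searchers. The target $\theta$ has the commonly known distribution $\pi$, which we call the posterior. Label boxes so that $\pi_1\ge\dots\ge\pi_M\ge0$, and put $\Pi_T=\sum_{b\le T}\pi_b$. Searcher $i$ opens one box $A_i$. Let $K$ be the number of searchers who open the target and $K_{-i}$ the number other than $i$. \emph{Discovery} is $G=\Prob(K\ge1)$. A planner who knows $\pi$ attains $\Gopt=\Pi_{\min\{M,N\}}$.

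A \emph{reward rule} is a function $f:\{1,\dots,N\}\to[0,\infty)$ with $f(1)=1$. Each finder receives $f(K)$ and the others receive nothing. Equal splitting is $f(k)=1/k$, and sole rescue is $f(k)=\1\{k=1\}$. We set $f(0)=f(N+1)=0$.

\subsection{Independent play under equal splitting}

In a \emph{profile} $s$, searchers choose independently and searcher $i$ opens $b$ with probability $s_{ib}$. Since $1/(k+1)=\int_0^1(1-t)^k\,dt$, the payoff to $i$ from opening $b$ is
\begin{equation}
u_{ib}(s)=\pi_b\int_0^1\prod_{j\ne i}(1-ts_{jb})\,dt.
\label{eq:payoff}
\end{equation}
The whole prize is paid exactly when the target is found, so
\begin{equation}
G(s)=\sum_b\pi_b\Bigl[1-\prod_i(1-s_{ib})\Bigr]=\sum_{i,b}s_{ib}\,u_{ib}(s).
\label{eq:payout}
\end{equation}
The total gain available from unilateral deviations is therefore
\[
R(s)=\sum_i\max_b u_{ib}(s)-G(s)\ge0,
\]
and $s$ is a Nash equilibrium if and only if $R(s)=0$. Let $\PoA(\pi)$ be the largest value of $\Gopt/G(s)$ over Nash equilibria.

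Define the positive, strictly decreasing function
\[
\phi(y)=\int_0^1(1-ty)^{N-1}\,dt=\frac{1-(1-y)^N}{Ny},\qquad \phi(0)=1,
\]
on $[0,1]$. A finite symmetric game has a symmetric equilibrium \citep{Nash}. Here its strategy $s^*$ and common payoff $\lambda>0$ satisfy
\begin{equation}
\pi_b\,\phi(s^*_b)\le\lambda\quad\text{for all }b,\qquad\text{with equality if }s^*_b>0.
\label{eq:water}
\end{equation}
This is the water-filling equilibrium of \citet[Section~4]{Nakajima}. By \eqref{eq:payout}, its discovery is $\Gsym=N\lambda$. We will need one analytic fact, proved in Appendix~\ref{app:convex}.

\begin{lemma}[Convexity]
\label{lem:convex}
The function $1/\phi$ is strictly convex on $[0,1]$.
\end{lemma}

\subsection{Correlation and further information}

\begin{definition}[Bayes coarse correlated equilibrium]
Fix a reward rule $f$. A joint law of $(\theta,A_1,\dots,A_N)$ with $\theta\sim\pi$ is a \emph{Bayes coarse correlated equilibrium} (BCCE) if
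\[
\E\bigl[\1\{A_i=\theta\}f(K)\bigr]\ge\E\bigl[\1\{\theta=b\}f(1+K_{-i})\bigr]\qquad\text{for all }i,b.
\]
If the action profile is also independent of $\theta$, the law is a \emph{coarse correlated equilibrium} (CCE).
\end{definition}

A searcher can always ignore her signals and open a fixed box. Every Bayes--Nash equilibrium, under any additional public or private signals, therefore induces a BCCE. Put
\[
D(k)=kf(k)+(N-k)f(k+1),
\]
so that $\sum_i f(1+K_{-i})=D(K)$. Summing over searchers shows that every BCCE satisfies
\begin{equation}
\E[Kf(K)]\ge\E\bigl[\1\{\theta=b\}D(K)\bigr]\qquad\text{for every box }b.
\label{eq:coarse}
\end{equation}

\section{The symmetric market is the worst market}
\label{sec:worst}

\subsection{The exact price of anarchy at every posterior}

We compare profiles one box at a time. For each box, we replace the searchers by identical ones who cover it with the same probability. The next lemma shows that this can only reduce the average payoff from opening that box.

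\begin{lemma}[Equal coverage]
\label{lem:box}
Let $y_1,\dots,y_N\in[0,1]$, and define $\sigma\in[0,1]$ by $(1-\sigma)^N=\prod_j(1-y_j)$. Then
\[
\frac1N\sum_{i=1}^N\int_0^1\prod_{j\ne i}(1-ty_j)\,dt\ge\phi(\sigma),
\]
with equality only if $y_1=\dots=y_N$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. Put $z_j=1-ty_j=(1-t)+t(1-y_j)>0$ and $z=(\prod_jz_j)^{1/N}$. Applying the arithmetic--geometric mean inequality to each of the two products below gives
\[
\frac{1-t\sigma}{z}
=\prod_j\Bigl(\frac{1-t}{z_j}\Bigr)^{1/N}+\prod_j\Bigl(\frac{t(1-y_j)}{z_j}\Bigr)^{1/N}
\le\frac1N\sum_j\frac{(1-t)+t(1-y_j)}{z_j}=1.
\]
A further application gives
\[
\frac1N\sum_i\prod_{j\ne i}z_j\ge z^{N-1}\ge(1-t\sigma)^{N-1},
\]
and the first inequality is strict unless all the $y_j$ coincide. Integrate over $t$.
\end{proof}

\begin{theorem}[Unique worst equilibrium]
\label{thm:worst}
In the equal-split game, for every posterior and every profile $s$ of independent mixed strategies,
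\[
G(s)+R(s)\ge\Gsym,
\]
with equality only if every searcher plays $s^*$. In particular, the symmetric equilibrium is the unique Nash equilibrium of lowest discovery, and
\[
\PoA(\pi)=\frac{\Gopt}{N\lambda}.
\]
If no searcher can gain more than $\varepsilon$ by deviating from $s$, then $G(s)\ge\Gsym-N\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that $G(s)+R(s)\le N\lambda$, that is, $\sum_i\max_bu_{ib}(s)\le N\lambda$. It suffices to show that every searcher plays $s^*$.

Define $\sigma_b$ by $(1-\sigma_b)^N=\prod_i(1-s_{ib})$. If $s^*_b>0$, then $\pi_b>0$ by \eqref{eq:water}, and Lemma~\ref{lem:box} gives
\begin{equation}
\pi_b\,\phi(\sigma_b)\le\frac1N\sum_iu_{ib}(s)\le\lambda=\pi_b\,\phi(s^*_b).
\label{eq:chain}
\end{equation}
Hence $\sigma_b\ge s^*_b$. This also holds trivially when $s^*_b=0$. Therefore
\[
G(s)=\sum_b\pi_b\bigl[1-(1-\sigma_b)^N\bigr]
\ge\sum_b\pi_b\bigl[1-(1-s^*_b)^N\bigr]
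=N\lambda\ge G(s)+R(s)\ge G(s).
\]
Equality holds throughout, so $\sigma_b=s^*_b$ on the support of $s^*$. Then \eqref{eq:chain} is a chain of equalities, and Lemma~\ref{lem:box} yields $s_{ib}=s^*_b$ for every $i$ and every $b$ in that support. These probabilities already sum to one, so every searcher plays $s^*$.
\end{proof}

The ratio $2-1/N$ is reached only when the symmetric equilibrium puts everyone on one box. Any dispersion improves it.

\begin{corollary}[Dispersion bound]
\label{cor:dispersion}
If $\max_bs^*_b\le\tau\le1$, then
\begin{equation}
\PoA(\pi)\le1+\frac{1}{1-(1-\tau)^N}-\frac1{N\tau}.
\label{eq:dispersion}
\end{equation}
The right side is strictly increasing in $\tau$ and equals $2-1/N$ at $\tau=1$. If $\pi_1=\dots=\pi_r$, one may take $\tau=1/r$. For each $r\le N$, some such posterior attains that bound.
\end{corollary}

\begin{proof}
Let $m=[1/\phi(\tau)-1]/\tau$. By \eqref{eq:water} and Lemma~\ref{lem:convex},
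\[
\pi_b\le\lambda/\phi(s^*_b)\le\lambda(1+ms^*_b).
\]
Summing over the planner's boxes gives $\Gopt\le\lambda(N+m)$. Theorem~\ref{thm:worst} then gives $\PoA(\pi)\le1+m/N$, which is \eqref{eq:dispersion}. The chord slope $m$ is strictly increasing in $\tau$.

By \eqref{eq:water}, $\pi_b\ge\pi_c$ implies $s^*_b\ge s^*_c$. Thus $r$ tied leaders force $\max_bs^*_b\le1/r$. For tightness, take $r$ boxes of weight $1$ and $N-r$ boxes of weight $\phi(1/r)$, and normalize. Uniform mixing on the first $r$ boxes satisfies \eqref{eq:water}, and each inequality above is an equality.
\end{proof}

For $N=8$ and $r=1,2,4,8$, the sharp bounds are $1.875$, $1.754$, $1.611$, and $1.523$.

\paragraph{The sixteen-box benchmark.}
Theorem~\ref{thm:worst} applies after each realization of the pooled reports. Every symmetric-market value computed in \citet{Nakajima} is therefore the minimum over all selections of a Nash equilibrium at the pooled posterior. This includes the benchmark value $0.599099$ and the large-market limit $0.547011$. Likewise, at any copying probability where the symmetric market beats private report-following, every equilibrium selection does.

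\begin{remark}[Independence and the rule both matter]
\label{rem:limits}
Theorem~\ref{thm:worst} fails for CCE, so no argument that extends to CCE can prove it. Take $N=M=3$ and a uniform posterior, where $\Gsym=19/27$. Draw the occupancy pattern $(2,1,0)$ with probability $9/10$ and $(1,1,1)$ otherwise, permuting searchers and boxes uniformly. Each searcher earns $7/30$, and a fixed deviation earns
\[
\frac19\Bigl[\frac9{10}\cdot\frac{D(2)+D(1)+D(0)}3+\frac1{10}D(1)\Bigr]=\frac7{30},
\]
since $(D(0),D(1),D(2))=(3,2,4/3)$. This CCE has discovery $7/10<19/27$.

The theorem also fails for some rules between equal splitting and sole rescue. Take $N=3$, $f=(1,\frac12,0)$, and $\pi=(2,1,1,1,1)/6$. Against a common strategy $y$, box $b$ pays $\pi_b(1-y_b)$. The symmetric equilibrium is $(5,1,1,1,1)/9$, with discovery $1099/2187>1/2$. Two searchers on the first box and one on the second form a pure equilibrium with discovery $1/2$.
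\end{remark}

\subsection{Two richer search technologies}

\begin{proposition}[Imperfect detection and larger budgets]
\label{prop:extensions}
A symmetric equilibrium has the lowest discovery among all Nash equilibria in each of the following variants, taken separately.
\begin{enumerate}[label=(\roman*)]
\item A searcher who opens the target box $b$ detects the target with probability $d_b\in(0,1]$, independently of the others. The prize is split equally among those who detect it.
\item Each searcher opens $L\le M$ distinct boxes, and the prize is split equally among the finders.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Now $u_{ib}=\pi_bd_b\int_0^1\prod_{j\ne i}(1-td_bs_{jb})\,dt$, and total payoff still equals discovery. A symmetric equilibrium has $\pi_bd_b\phi(d_bs^*_b)=\lambda$ on its support. Repeat the proof of Theorem~\ref{thm:worst}, applying Lemma~\ref{lem:box} to $y_i=d_bs_{ib}$ and comparing $\sigma_b$ with $d_bs^*_b$.

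(ii) Let $s_{ib}$ be the probability that $i$ opens $b$ in a given Nash equilibrium. Equations \eqref{eq:payoff} and \eqref{eq:payout} still hold. Let $\lambda_i$ be the $L$th largest of $u_{i1},\dots,u_{iM}$. Searcher $i$ earns $L\lambda_i+\sum_b(u_{ib}-\lambda_i)^+$. Moreover, $u_{ib}\le\lambda_i$ if $s_{ib}<1$, and $u_{ib}\ge\lambda_i$ if $s_{ib}>0$. Let $\bar\lambda$ be the average of the $\lambda_i$. For a symmetric equilibrium $s^*$, let $\lambda$ be the corresponding threshold and put $Q=\{b:s^*_b=1\}$. Its discovery is $\Gsym=\pi(Q)+N(L-|Q|)\lambda$.

If $\bar\lambda\ge\lambda$, then $u_{ib}\ge\pi_b/N$ gives
\[
G(s)\ge\sum_i\Bigl[L\lambda_i+\sum_{b\in Q}\Bigl(\frac{\pi_b}N-\lambda_i\Bigr)\Bigr]
=\pi(Q)+N(L-|Q|)\bar\lambda\ge\Gsym.
\]
If $\bar\lambda<\lambda$, take a box with $s^*_b>0$ and define $\sigma_b$ as before. Either some $s_{ib}$ equals one, so that $\sigma_b=1$, or Lemma~\ref{lem:box} gives $\pi_b\phi(\sigma_b)\le\bar\lambda<\lambda\le\pi_b\phi(s^*_b)$. In both cases $\sigma_b\ge s^*_b$, and again $G(s)\ge\Gsym$.
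\end{proof}

\section{The price of information}
\label{sec:info}

We return to one box per searcher, perfect detection, and equal splitting. The organization knows that its searchers share $\pi$, but it may not know what else they observe.

\subsection{The exact guarantee under unknown information}

\begin{theorem}[Worst information structure]
\label{thm:info}
For every posterior, the minimum discovery over all BCCE of the equal-split game is
\begin{equation}
H(\pi)=\max_{1\le T\le M}\frac{N\,\Pi_T}{N-1+T}.
\label{eq:H}
\end{equation}
The minimum is attained by a public signal that names one box, where opening the named box is a symmetric Nash equilibrium after every realization.
\end{theorem}

\begin{proof}
Consider a BCCE with discovery $G$, and let $g_b=\Prob(\theta=b,\,K\ge1)$. Under equal splitting, $\E[Kf(K)]=G$, $D(0)=N$, and $D(k)\ge1$ for $k\ge1$. Thus \eqref{eq:coarse} gives $G\ge N\pi_b-(N-1)g_b$. Summing over $b\le T$ gives $TG\ge N\Pi_T-(N-1)G$. Hence $G\ge H(\pi)$.

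For the construction, write $H=H(\pi)$ and set
\[
w_b=\frac{(N\pi_b-H)^+}{N-1}.
\]
By \eqref{eq:H}, $\sum_b(N\pi_b-H)^+=\max_{0\le T\le M}(N\Pi_T-TH)=(N-1)H$, so $\sum_bw_b=H$. The term $T=1$ of \eqref{eq:H} gives $H\ge\pi_b$, which implies $w_b\le\pi_b$. Together with $(N-1)w_b\ge N\pi_b-H$, this yields
\begin{equation}
0\le\pi_b-w_b\le\frac{H-w_b}{N}.
\label{eq:room}
\end{equation}
Define a public signal $Y$ by
\[
\Prob(\theta=b,\,Y=b)=w_b,\qquad
\Prob(\theta=c,\,Y=b)=(\pi_c-w_c)\frac{w_b}{H-w_c}\quad(b\ne c).
\]
If $w_c=H$, then $\pi_c=w_c$ by \eqref{eq:room}, and we read the last expression as zero. The marginal of $\theta$ is $\pi$. By \eqref{eq:room},
\[
\Prob(\theta=c,\,Y=b)\le\frac1N\Prob(\theta=b,\,Y=b)\qquad(c\ne b).
\]
After $Y=b$, sharing box $b$ with everyone therefore pays at least as much as opening another box alone. Following $Y$ is an equilibrium, and its discovery is $\sum_bw_b=H$.
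\end{proof}

The lower bound is the smoothness argument of \citet{Gairing} and \citet{Nakajima} with the size of the comparison set left free. The single term $T=\min\{M,N\}$ already implies their ratio $2-1/N$. The construction shows that the best choice of $T$ is exact at every posterior.

\subsection{A sharp informational Braess paradox}

For integers $T\ge1$, put
\[
\beta_N(T)=\frac{N-1+T}{N}\Bigl[1-\Bigl(1-\frac1T\Bigr)^N\Bigr]=\Bigl(1+\frac{N-1}T\Bigr)\phi(1/T),
\qquad B_N=\max_{T\ge1}\beta_N(T).
\]
We have $\phi(1/T)=\E[1/(1+J)]$ for $J\sim\mathrm{Binomial}(N-1,1/T)$, so Jensen's inequality gives $\beta_N(T)>1$ for $T\ge2$. Since $\beta_N(T)\to1$ as $T\to\infty$, the maximum exists and exceeds one.

\begin{theorem}[Exact price of information]
\label{thm:braess}
In the equal-split game:
\begin{enumerate}[label=(\roman*)]
\item At every posterior, every BCCE has discovery at least $\Gsym/B_N$.
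\item For every $\gamma\in(1,B_N)$, there are a posterior and a public clue with the following property. After the clue the equilibrium is unique, and its ex ante discovery is less than $1/\gamma$ times that of every Nash equilibrium without the clue.
\item $B_N\le B:=\max_{x>0}(1+1/x)(1-e^{-x})\approx1.2984$, and $B_N\to B$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $S$ be the support of $s^*$ and $T=|S|$. By \eqref{eq:water} and Lemma~\ref{lem:convex},
\[
\Pi_T\ge\sum_{b\in S}\pi_b=\lambda\sum_{b\in S}\frac1{\phi(s^*_b)}\ge\frac{\lambda T}{\phi(1/T)}.
\]
Substituting in \eqref{eq:H} gives $H(\pi)\ge N\lambda/\beta_N(T)\ge\Gsym/B_N$.

(ii) Let $T\ge2$ attain $B_N$, and let $\pi$ be uniform on $M=T$ boxes. By Theorem~\ref{thm:worst}, every Nash equilibrium has discovery at least $1-(1-1/T)^N$. Publish a clue that is correct with probability $p$ and otherwise names a uniformly chosen wrong box. If $p>N/(N-1+T)$, then $p/N>(1-p)/(T-1)$. Opening the named box is then strictly dominant, and discovery equals $p$. Take $p$ sufficiently close to $N/(N-1+T)$.

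(iii) With $x=(N-1)/T$, we have $\phi(1/T)\le\int_0^1e^{-tx}\,dt=(1-e^{-x})/x$. Hence $\beta_N(T)\le B$. Conversely, for fixed $x>0$ and $T=\lceil N/x\rceil$, we have $\beta_N(T)\to(1+1/x)(1-e^{-x})$. This function is maximized at the positive root $x\approx1.7933$ of $e^x=1+x+x^2$.
\end{proof}

With sixteen equally likely boxes and eight searchers, every Nash equilibrium has discovery at least $1-(15/16)^8\approx0.4033$. One public clue of accuracy $0.35>8/23$ reduces it to exactly $0.35$. No one-answer rule has to be imposed, because each searcher strictly prefers to join the herd.

\section{A reward that survives correlation}
\label{sec:rule}

\subsection{Where the known rules fall short}

Sole rescue has Nash ratio $1/\rho_N$ \citep{KormanRodeh}, but this guarantee does not extend to CCE. Take $N$ boxes of mass $1/N$ and one box of mass zero. With probability $N/(2N-1)$, match the searchers to the first $N$ boxes uniformly at random. Otherwise send everyone to the last box. Each searcher earns $1/(2N-1)$, and a fixed deviation earns at most
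\[
\frac1N\Bigl[\frac{N}{2N-1}\cdot\frac1N+\frac{N-1}{2N-1}\Bigr]=\frac1{2N-1}.
\]
This is a CCE with ratio $2-1/N$.

Paying duplicated finders too much fails for a different reason. For any rule $f$, take $N$ boxes with masses proportional to $(1,f(N),\dots,f(N))$. It is a Nash equilibrium for everyone to open the box of weight one, and there
\begin{equation}
\frac{\Gopt}{G}=1+(N-1)f(N).
\label{eq:decoy}
\end{equation}
The rule of \citet{Gairing}, as stated in \citet[Theorem~2]{RPM}, has $(N-1)f(N)=1/c_N$, where
\[
c_N=\frac1{(N-1)(N-1)!}+\sum_{j=1}^{N-1}\frac1{j!}.
\]
Its ratio in our model is therefore at least $1+1/c_N$. This exceeds $1/\rho_N$, because
\[
1+c_N=\sum_{j=0}^N\frac1{j!}+\frac1{(N-1)N!}<e+\frac1N<e^{1+1/(2N)}<\Bigl(1-\frac1N\Bigr)^{-N}.
\]

\subsection{The binomial rule}

Define the \emph{binomial rule} by
\[
f^*(k)=\frac1{\rho_N}\Bigl(1-\frac1N\Bigr)^{k-1}\int_0^1t^{k-1}\Bigl(1-\frac tN\Bigr)^{N-k}dt,\qquad 1\le k\le N.
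\]
It is $(1,\frac13)$ for $N=2$ and $(1,\frac7{19},\frac4{19})$ for $N=3$. It does not depend on $\pi$ or $M$.

\begin{lemma}[Budget and balance]
\label{lem:balance}
The rule $f=f^*$ satisfies $f(1)=1$ and $kf(k)\le1$. For $0\le k\le N$ and $v\in[0,1]$,
\begin{equation}
\frac{\1\{k\ge1\}}{\rho_N}-v\ge kf(k)-\frac vN D(k),
\label{eq:balance}
\end{equation}
with equality at $v=1$.
\end{lemma}

\begin{proof}
Write $z=1/N$. Since $\int_0^1(1-zt)^{N-1}dt=\rho_N$, we have $f(1)=1$. Using $1-z\le1-zt$ and substituting $y=t^k$,
\[
\rho_N\,kf(k)\le\int_0^1(1-zy^{1/k})^{N-1}dy\le\int_0^1(1-zy)^{N-1}dy=\rho_N.
\]
This proves the budget bound, and hence \eqref{eq:balance} at $v=0$. At $v=1$ and $k=0$, both sides equal $-1$. At $v=1$ and $k\ge1$, the right side is
\begin{align*}
k(1-z)f(k)-z(N-k)f(k+1)
&=\frac{(1-z)^k}{\rho_N}\int_0^1\frac{d}{dt}\Bigl[t^k(1-zt)^{N-k}\Bigr]dt\\
&=\frac{(1-z)^N}{\rho_N}=\frac1{\rho_N}-1.
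\end{align*}
Both sides of \eqref{eq:balance} are affine in $v$, which completes the proof.
\end{proof}

The rule also works when clues are not pooled. A \emph{private-clue model} has a finite-valued state $\omega$ that determines $\theta$, and finite-valued clues $X_1,\dots,X_N$ that are i.i.d.\ given $\omega$. Each searcher chooses a policy that maps her own clue to a box. The best decentralized team attains
\[
\Gteam=\max_{h_1,\dots,h_N}\Prob\bigl(\theta\in\{h_1(X_1),\dots,h_N(X_N)\}\bigr).
\]
A CCE of this policy game is a random policy profile, independent of the state and clues, against which no fixed policy is a profitable deviation. Every Bayes--Nash equilibrium induces one. The copying model of \citet{Nakajima} is a private-clue model, with $\omega$ consisting of the target and the common cue.

\begin{theorem}[Optimal anonymous reward]
\label{thm:rule}
\leavevmode
\begin{enumerate}[label=(\roman*)]
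\item Under $f^*$, at every posterior, every BCCE has discovery at least $\rho_N\Gopt$.
\item Under $f^*$, in every private-clue model, every CCE of the policy game has discovery at least $\rho_N\Gteam$.
\item Suppose a reward rule $f$ guarantees $\rho_N\Gopt$ in every CCE at every posterior on $N+1$ boxes, zero masses allowed. Then $f=f^*$.
\end{enumerate}
\end{theorem}

The constant is best possible by the lower bound of \citet{KormanRodeh}, whose short argument we recall. Call a payment scheme \emph{anonymous} if it makes the choice of boxes a symmetric game. Such a game has a symmetric equilibrium $y$. With $N$ equally likely boxes, concavity gives discovery $\frac1N\sum_b[1-(1-y_b)^N]\le\rho_N$, while $\Gopt=1$.

\begin{proof}[Proof of (i) and (ii)]
In each case we find a random variable $Z\ge0$ such that
\begin{equation}
\E[Kf(K)]\ge\frac1N\E[Z\,D(K)],
\label{eq:Z}
\end{equation}
and such that the benchmark is at most $\E[V]$, where $V=\min\{1,Z\}$. Since $D\ge0$, Lemma~\ref{lem:balance} then gives
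\[
\frac G{\rho_N}-\E[V]\ge\E[Kf(K)]-\frac1N\E[V\,D(K)]\ge0,
\]
as required.

For (i), list the planner's boxes as $o_1,\dots,o_N$, with repetitions if $M<N$. Put $Z=\sum_j\1\{\theta=o_j\}$. Averaging \eqref{eq:coarse} over this list gives \eqref{eq:Z}, and $\E[V]=\Gopt$.

For (ii), take optimal policies $h_1,\dots,h_N$. Put $z_j(\omega)=\Prob(h_j(X_1)=\theta\mid\omega)$ and $Z=\sum_jz_j(\omega)$. The union bound, conditional on $\omega$, gives $\Gteam\le\E[V]$. Given $\omega$, the clue $X_i$ has the law of $X_1$ and is independent of $K_{-i}$. Searcher $i$ would therefore earn $\E[z_j(\omega)f(1+K_{-i})]$ by switching to $h_j$. Sum the equilibrium inequalities over $i$ and average over $j$ to obtain \eqref{eq:Z}.
\end{proof}

Part (iii) is proved in Appendix~\ref{app:unique}. Table~\ref{tab:rules} collects the comparison.

\begin{table}[ht]
\centering
\caption{Worst ratio $\Gopt/G$ over all posteriors and coarse correlated equilibria.}
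\label{tab:rules}
\begin{tabular}{llrrr}
\toprule
Rule & Ratio & $N=2$ & $N=3$ & $N=8$\\
\midrule
Equal split & exactly $2-1/N$ & 1.500 & 1.667 & 1.875\\
Sole rescue & at least $2-1/N$ & 1.500 & 1.667 & 1.875\\
Gairing's rule & at least $1+1/c_N$ & 1.500 & 1.571 & 1.582\\
Binomial rule & exactly $1/\rho_N$ & 1.333 & 1.421 & 1.523\\
\bottomrule
\end{tabular}
\end{table}

\section{Formal lineage}

\paragraph{Covering games and scientific credit.}
The factor two for equal sharing goes back to \citet{Vetta}, and its refinement to $2-1/N$ is in \citet{Gairing}. \citet{Roughgarden} explains why such bounds extend to CCE. Proposition~\ref{prop:extensions}(i) is the identical-researcher version of the project-selection model of \citet{KleinbergOren}.

\paragraph{Which equilibrium is worst.}
The idea that the most mixed equilibrium should be the worst appears in the fully mixed Nash equilibrium conjecture for load balancing \citep{Lucking}. For search, \citet{ColletKorman} show that the symmetric sole-rescue equilibrium is the best symmetric profile. \citet{KormanRodeh} show that it is also a worst sole-rescue equilibrium, even when search lasts several rounds. Theorem~\ref{thm:worst} is a one-round counterpart for equal splitting.

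\paragraph{Harmful information.}
Informational Braess paradoxes in routing are due to \citet{Acemoglu}. \citet{Ferguson} bound the gain and loss from informing agents in covering games with player-specific action sets, and \citet{Nakajima2} compares selected equilibria with and without sharing in a two-agent discovery game. Minimizing over all information structures follows the approach of \citet{BergemannMorris} and \citet{BBM}. Our contribution here is the closed form $H(\pi)$ and the sharp constant $B_N$.

\paragraph{Reward design.}
Choosing rewards so that all smoothness constraints bind is the method of \citet{Gairing}. Related recursions appear in non-oblivious local search \citep{FilmusWard} and congestion taxes \citep{PaccagnanGairing}. The equality case of \eqref{eq:balance} is Stein's equation for the $\mathrm{Binomial}(N,1/N)$ law \citep[see][]{Ehm}. The gain over Gairing's rule comes from the fact that any searcher here can imitate any role in the optimal team.

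\section{Limitations and extensions}

All results assume identical searchers and one simultaneous round. Theorem~\ref{thm:worst} needs independent mixing at a common posterior. The worst equal-split CCE without additional information lies between $H(\pi)$ and $\Gsym$, so it is determined here only up to the factor $B_N$. Remark~\ref{rem:limits} leaves open which other reward rules make the symmetric equilibrium the worst.

The binomial rule requires knowledge of $N$ and withholds part of the prize after a duplicated discovery. It also gives up the first-best pure equilibria of sole rescue, since the pure equilibrium in \eqref{eq:decoy} already has ratio $1/\rho_N$. With private clues, its benchmark is the best decentralized team, which may be weaker than a planner who sees all the clues.

The decimal values for the pooled-clue benchmark and its large-market limit are quoted from \citet{Nakajima}. No proof above depends on them.

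\section{Conclusion}

Under equal splitting, the water-filling value is the exact floor for Nash equilibria at every posterior. Further information and correlation lower that floor to $H(\pi)$, and never by a factor as large as $1.3$. An organization that can redesign the prize can replace the ratio $2-1/N$ with $1/\rho_N$ while keeping the guarantee for coarse correlated play. No anonymous payment scheme has a better worst-case ratio.

\appendix

\section{Proof of the convexity lemma}
\label{app:convex}

With $x=1-y$, we have $1/\phi(y)=Nq(x)$, where $q(x)=(1-x)/(1-x^N)$ extends continuously to $[0,1]$. For $0<x<1$, differentiation gives
\[
q''(x)=\frac{Nx^{N-2}}{(1-x^N)^3}\Bigl[(N-1)-(N+1)x+(N+1)x^N-(N-1)x^{N+1}\Bigr].
\]
The bracket equals
\[
(1-x)\Bigl[(N-1)(1+x^N)-2\sum_{k=1}^{N-1}x^k\Bigr]=(1-x)\sum_{k=1}^{N-1}(1-x^k)(1-x^{N-k})>0.
\]
Hence $q$, and with it $1/\phi$, is strictly convex on $[0,1]$. \qed

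\section{Proof of uniqueness of the binomial rule}
\label{app:unique}

Let $f$ satisfy the hypothesis of Theorem~\ref{thm:rule}(iii), and write $\rho=\rho_N$. Take $N$ \emph{live} boxes of mass $1/N$ and one \emph{null} box of mass zero. Put $\chi(k)=kf(k)-D(k)/N$. For a pure profile $a$ with occupancies $k_1,\dots,k_N$ on the live boxes, define
\[
W(a)=\frac1N\sum_{b=1}^N\1\{k_b\ge1\},\qquad
\Delta(a)=\frac1N\sum_{b=1}^N\chi(k_b).
\]
Here $W(a)$ is discovery. The quantity $\Delta(a)$ is the sum over searchers of the loss from switching to a uniformly chosen live box.

\emph{Step 1: a linear program.}
Take any distribution over profiles with $\E[\Delta]\ge0$, and permute the searchers and the live boxes uniformly at random. This preserves $\E[W]$ and $\E[\Delta]$. Each searcher now loses $\E[\Delta]/N\ge0$ by switching to any fixed live box. The null box pays zero, and $f\ge0$. The symmetrized distribution is therefore a CCE, so $\E[W]\ge\rho$ by hypothesis.

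Independent uniform play on the live boxes has $\E[\Delta]=0$ and $\E[W]=\rho$. The linear program $\min\{\E[W]:\E[\Delta]\ge0\}$ thus has value $\rho$. By duality, there is $\mu\ge0$ such that
\begin{equation}
W(a)-\rho-\mu\Delta(a)\ge0\qquad\text{for every profile }a.
\label{eq:dual}
\end{equation}
The left side has mean zero under independent uniform play. It therefore vanishes on every profile that avoids the null box.

\emph{Step 2: one free parameter.}
Put $\psi(k)=\1\{k\ge1\}-\rho-\mu\chi(k)$, so that the left side of \eqref{eq:dual} is $\frac1N\sum_b\psi(k_b)$. One searcher on each live box gives $\psi(1)=0$. One live box with $k$ searchers, $k-1$ empty live boxes, and $N-k$ singly occupied ones gives
\begin{equation}
\psi(k)=-(k-1)\psi(0)\qquad(1\le k\le N).
\label{eq:affine}
\end{equation}
Placing everyone on the null box gives $\psi(0)\ge0$. Since $\chi(0)=-1$, we have $\psi(0)=\mu-\rho$. Hence $\mu\ge\rho$.

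\emph{Step 3: fixing the parameter.}
We have $\chi(N)=(N-1)f(N)$, so \eqref{eq:affine} at $k=N$ rearranges to
\[
1+(N-1)f(N)=N-\frac{N\rho-1}{\mu}.
\]
Because $N\rho>1$, the right side is strictly increasing in $\mu$. It equals $1/\rho$ at $\mu=\rho$. The example in \eqref{eq:decoy}, with a null box added, shows that the left side is at most $1/\rho$. Therefore $\mu=\rho$, and $\psi$ vanishes identically.

It follows that $\chi(k)=1/\rho-1$ for $1\le k\le N$. For $k<N$, this equation determines $f(k+1)$ from $f(k)$. By Lemma~\ref{lem:balance}, the rule $f^*$ satisfies the same equations, and $f(1)=f^*(1)=1$. Hence $f=f^*$. \qed

\end{document}
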